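# Persistent Noise Dynamics for One-Pass Private Convex Optimization in General Norms and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private stochastic convex optimization with non-smooth losses that are Lipschitz in an arbitrary norm on $\mathbb R^d$. Without privacy, mirror descent uses one subgradient for each of the $n$ samples. Known private methods with the optimal rate use up to $n^{3/2}$ subgradients in $\ell_p$ geometry, and in general norms they sample from a Gibbs measure of the whole empirical loss. We introduce *persistent noise dynamics*, which keeps its privacy noise from step to step and refreshes it only through exact conditional draws. For $L$-Lipschitz losses and a strongly convex regularizer of range $\Theta$, it makes exactly $n$ queries and has excess risk $O(L\sqrt{\Theta/n})+\widetilde O(L\sqrt{\Theta d}/(n\varepsilon))$ under $(\varepsilon,\delta)$-privacy. Under pure privacy, the second term becomes $\widetilde O(LDd/(n\varepsilon))$ on a domain of diameter $D$, which is optimal up to logarithms for the unit ball of every norm. All iterates may be published. The method also finds Goldstein stationary points of non-convex losses, in any norm and with one gradient per sample.

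## 1 Introduction

We consider minimizing $F(x)=\mathbb E_z f(x;z)$ over a convex body $\mathcal K\subset\mathbb R^d$, given $n$ independent samples that must be protected by differential privacy (DP). The losses are convex and $L$-Lipschitz in a norm $\|\cdot\|$, and they need not be smooth. Examples are the hinge and absolute losses, with an $\ell_1$ constraint for sparse models or a nuclear-norm constraint for low-rank ones. If $\mathcal K$ carries a $1$-strongly convex regularizer of range $\Theta$, the benchmark excess risk is

$$
L\sqrt\Theta\left(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\right). \tag{1}
$$

Gopi et al. (2023a) attain (1) in every norm with a regularized exponential mechanism. For $\ell_p$ balls with fixed $1\le p\le2$, this rate is optimal up to logarithms (Bassily et al., 2014, 2021; Asi et al., 2021).

One pass of mirror descent attains the first term of (1). Whether $n$ subgradient queries also suffice under privacy has been asked repeatedly for the Euclidean norm; see Carmon et al. (2023). Less is known in other norms. For $\ell_p$ with $1\le p<2$, the best bound we know is $\widetilde O(\min\{n^{3/2},n^2\varepsilon/\sqrt d\})$ queries (Asi et al., 2021). A Euclidean algorithm is no substitute, because passing from $\ell_1$ to $\ell_2$ can multiply $L$ by $\sqrt d$.

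The obstacle is the way noise enters. Redrawing it at every step charges the optimizer $n$ times for privacy. Tree aggregation reuses noise, but the subgradients then become correlated with it, and the standard analysis gives only $\widetilde O(d^{1/4}/\sqrt{n\varepsilon})$ in the Euclidean case (Kairouz et al., 2021).

Our method has a parallel in sampling. In reflected proximal dynamics, Yuan, Guo and Chen (2026) keep an auxiliary Gaussian variable instead of redrawing it, move it by measure-preserving updates, and apply occasional exact conditional refreshes. We treat privacy noise in the same way. The resulting **persistent noise dynamics** stores the dual iterate of mirror descent in $O(\log n)$ registers, and resamples pairs of registers conditionally on their sum. These draws hide the data. They also preserve an augmented target attached to *every* comparator. A relative-entropy argument therefore charges for the noise once, however often it is refreshed.

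Our **contributions** are the following.

- We introduce the dynamics and prove a risk bound for it in any norm (Sec. 3).
- We attain (1) with exactly $n$ queries, up to a factor $\log^2(2nd)$ in the privacy term. Uniformly convex regularizers are covered as well (Sec. 4).
- We obtain a one-pass guarantee under pure DP whose privacy term is tight up to logarithms in every norm (Sec. 5).
- We extend the method to non-smooth non-convex losses (Sec. 7).

The Euclidean case of our result appears to conflict with a lower bound stated by Menart and Nikolov (2025). App. A discusses this and compares our results with earlier work.

## 2 Preliminaries

**Notations.** The dual norm is $\|\cdot\|_*$. The set $\mathcal K$ is compact and convex, with non-empty interior and diameter $D$. Its support and width functions are

$$
H(\theta)=\max_{x\in\mathcal K}\langle\theta,x\rangle,\qquad w(\theta)=H(\theta)+H(-\theta)\le D\|\theta\|_*.
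$$

We assume $n\ge2$ and write $\Lambda=\log(2nd)$. The letter $C$ denotes a universal constant, and $\widetilde O$ hides polylogarithmic factors. An algorithm is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on any two datasets differing in one sample satisfy $P(A)\le e^\varepsilon P'(A)+\delta$ for all events $A$. Pure DP is the case $\delta=0$.

**Assumption 1 (Convex Lipschitz losses).** Each $f(\cdot;z)$ is convex on $\mathcal K$. A jointly measurable oracle returns a subgradient $g(x;z)$ with $\|g(x;z)\|_*\le L$. The population loss $F$ is finite, with minimum $F^*$ on $\mathcal K$.

**Assumption 2 (Geometry).** For some $\Theta>0$ and conjugate exponents $q\in(1,2]$ and $r=q/(q-1)$, we are given a differentiable convex function $\varphi:\mathbb R^d\to\mathbb R$ with

$$
H-\Theta\le\varphi\le H,\qquad
\varphi(\theta+v)\le\varphi(\theta)+\langle\nabla\varphi(\theta),v\rangle+\tfrac1q\|v\|_*^q. \tag{2}
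$$

**Query conventions.** We count evaluations of $g$, which are the only access to the data. The algorithm also draws from explicit log-concave densities. These draws cost no queries and are taken to be exact, except in Sec. 6.

### 2.1 Regularizers

Assumption 2 is the usual hypothesis of mirror descent, written in the dual space. The case $r=2$ corresponds to strong convexity.

**Lemma 1 (Dual form of uniform convexity).** Let $\psi:\mathcal K\to[0,\Theta]$ be continuous and convex. Suppose that $\psi(x')\ge\psi(x)+\langle\theta,x'-x\rangle+\frac1r\|x'-x\|^r$ for all $x,x'\in\mathcal K$ and every subgradient $\theta$ of $\psi$ at $x$ relative to $\mathcal K$. Then $\varphi(\theta)=\max_{x\in\mathcal K}\{\langle\theta,x\rangle-\psi(x)\}$ satisfies Assumption 2. Moreover, Assumption 2 implies $\nabla\varphi(\theta)\in\mathcal K$ for all $\theta$, and $D\le4\Theta^{1/r}$.

The proof is in App. B.1. That appendix also verifies the following values for any convex body inside the unit ball. For matrices, $d$ is the number of entries.

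| Norm | $r$ | $\Theta^{1/r}$ |
|---|---|---|
| $\ell_1$, nuclear | $2$ | $O(\sqrt{\log 2d})$ |
| $\ell_p$, Schatten-$p$, $1<p\le2$ | $2$ | $O((p-1)^{-1/2})$ |
| $\ell_p$, Schatten-$p$, $2\le p<\infty$ | $p$ | at most $2$ |

### 2.2 Reflected Proximal Dynamics

An accelerated iteration of Yuan et al. (2026) begins with the reflection $Y\gets2X-Y$. If the gradient is frozen at a value $g$, an undamped half-turn without events then gives $X\gets2(Y-\eta g)-X$. In terms of $V=2(X-Y)$, the composition is

$$
Y\gets Y+V,\qquad V\gets V-4\eta g.
$$

If $g$ depends only on the current $Y$, both maps are shears. They preserve volume even when $g$ is discontinuous, which is what we need for non-smooth losses. Our drift and kick resemble these maps, but we pass the velocity through $\nabla\varphi$ and replace the Gaussian by a law built from $\varphi$.

## 3 Persistent Noise Dynamics

### 3.1 The Framework

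Let $J=\lfloor\log_2n\rfloor+1$. The state is a position $x$ together with registers $\theta=(\theta_0,\dots,\theta_J)$, each in $\mathbb R^d$. Assign masses $m_0=1/2$ and $m_j=1/(2J)$ for $j\ge1$, which sum to one. Put $\varphi_j(v)=m_j\varphi(v/m_j)$. By (2),

$$
H-m_j\Theta\le\varphi_j\le H,\qquad
\varphi_j(v+v')\le\varphi_j(v)+\langle\nabla\varphi_j(v),v'\rangle+\frac{m_j^{1-q}}q\|v'\|_*^q. \tag{3}
$$

Fix a temperature $\tau>0$. For $1\le j\le J$ and $s\in\mathbb R^d$, define the density

$$
Q_{j,s}(v)\propto\exp\left(-\frac{\varphi_{j-1}(v)+\varphi_j(s-v)}\tau\right). \tag{4}
$$

To *refresh pair $j$* means to compute $s=\theta_{j-1}+\theta_j$, draw a new $\theta_{j-1}\sim Q_{j,s}$, and set $\theta_j=s-\theta_{j-1}$.

---

**Algorithm 1: Persistent noise dynamics**

**Require:** step size $\eta$, temperature $\tau$, initial position $x_0$, and coefficients $\gamma_t\in(0,1]$, $a_t\ge0$

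1. Draw $\theta_0,\dots,\theta_J$ independently from $\nu\propto e^{-w/\tau}$.
2. For $t=1,\dots,n$:
   - *Drift.* Set $y_t=\nabla\varphi_0(\theta_0)$ and $x_t=\gamma_tx_{t-1}+a_ty_t$.
   - *Kick.* Query $g_t=g(x_t;z_t)$ and set $\theta_0\gets\theta_0-\eta g_t$.
   - *Refresh.* For $j=1,\dots,J$ in increasing order, refresh pair $j$ if $2^{j-1}$ divides $t$.
3. Return $x_n$.

---

The $\gamma_t$ are deterministic. The $a_t$ may be random, provided they are mutually independent and independent of the data and the other random choices. For convex losses we use the **averaging choice**

$$
x_0\sim\operatorname{Unif}(\mathcal K),\qquad\gamma_t=\frac t{t+1},\qquad a_t=\frac1{t+1}. \tag{5}
$$

With this choice every query lies in $\mathcal K$.

For each $u$ in the interior of $\mathcal K$, define an augmented target on the registers:

$$
\Pi_u(\theta)\propto e^{-E_u(\theta)/\tau},\qquad
E_u(\theta)=\sum_{j=0}^J\{\varphi_j(\theta_j)-\langle u,\theta_j\rangle\}.
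$$

**Proposition 1 (Exactness of the refresh).** The densities $\Pi_u$ and $Q_{j,s}$ are well defined. Every refresh preserves $\sum_j\theta_j$, and it leaves $\Pi_u$ invariant for every interior point $u$.

*Proof.* Since $u$ is interior, (3) gives $\varphi_j(v)-\langle u,v\rangle\ge c\|v\|_*-\Theta$ for some $c>0$. Hence $\Pi_u$ is normalizable. On the fiber $\theta_{j-1}+\theta_j=s$, the two linear terms of $E_u$ sum to the constant $-\langle u,s\rangle$. So (4) is normalizable, and it is the conditional density under $\Pi_u$ of $\theta_{j-1}$ given $s$ and the other registers. A refresh is therefore a Gibbs update for $\Pi_u$. It preserves the sum by construction. ∎

### 3.2 Why Conditional Refreshment and Averaging?

The algorithm does not know the comparator $u$, but Prop. 1 shows that no refresh can increase relative entropy to $\Pi_u$. Adding independent noise has no such property.

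A one-dimensional example gives some intuition. Ignore the constraint and take $\varphi(v)=v^2/2$. Refreshing two registers of equal mass moves both to their average, then adds opposite Gaussian perturbations. The first operation acts as friction and offsets the energy supplied by the second.

It remains to account for the drift and the kick. Once $x_t$ is fixed, the kick is a translation of $\theta_0$. The drift contracts volume by $\gamma_t^d$. Querying directly at $y_t$ would correspond to $\gamma_t=0$ and an infinite entropy cost, whereas the total cost under (5) is $d\log(n+1)$.

**Proposition 2 (One-step entropy inequality).** Let $\mu$ be a probability density on $\mathbb R^d$ and let $u$ be an interior point of $\mathcal K$. Write $\mathsf{KL}_t$ for the relative entropy of the law of $(x,\theta)$ after step $t$ with respect to $\mu\otimes\Pi_u$. If $\mathsf{KL}_{t-1}<\infty$ and the logarithm below is integrable, then

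$$
\tau(\mathsf{KL}_t-\mathsf{KL}_{t-1})\le
\tau d\log\frac1{\gamma_t}+\tau\,\mathbb E\log\frac{\mu(x_{t-1})}{\mu(x_t)}
-\eta\,\mathbb E\langle g_t,y_t-u\rangle+(\eta L)^q. \tag{6}
$$

The proof, in App. B.2, does not use convexity of the losses. Summing (6) bounds the linearized regret of the points $y_t$, and averaging converts that regret into risk.

**Theorem 1 (Risk at a fixed temperature).** Under Assumptions 1 and 2, Alg. 1 with the choice (5) satisfies, for all $\eta,\tau>0$ and $t\le n$,

$$
(t+1)\,\mathbb E[F(x_t)-F^*]\le3LD+\frac{\Theta+t(\eta L)^q+(J+2)\tau d\Lambda}\eta. \tag{7}
$$

The proof is in App. B.3. The terms $\Theta$ and $t(\eta L)^q$ are those of non-private mirror descent. The noise contributes only the last term, which does not grow with $t$.

## 4 Approximate Differential Privacy

### 4.1 What a Refresh Reveals

The **transcript** consists of the initial state, the coefficients $a_t$, and the new value of $\theta_{j-1}$ after every refresh of every pair $j$. Pair $1$ is refreshed at each step, so the transcript determines all iterates. We prove that the entire transcript is private.

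A refresh publishes its lower register and leaves the influence of past data in its upper register. The effect of one sample therefore climbs through the registers and is touched less and less often.

**Lemma 2 (Few refreshes see a given sample).** For each $k$, there is a fixed set of at most $2J$ refreshes with the following property. Replay any transcript on two datasets that differ only in $z_k$. At refreshes in this set, the two values of $s$ differ by at most $2\eta L$ in dual norm. At all other refreshes they agree.

**Lemma 3 (Sensitivity of one refresh).** For $j\ge1$, $s,s'\in\mathbb R^d$ and $\lambda>0$,

$$
\log\int Q_{j,s}^{1+\lambda}Q_{j,s'}^{-\lambda}\le\frac{(\lambda^q+\lambda)J^{q-1}\|s-s'\|_*^q}\tau,
\qquad
\sup_v\log\frac{Q_{j,s}(v)}{Q_{j,s'}(v)}\le\frac{D\|s-s'\|_*}\tau. \tag{8}
$$

Both lemmas are proved in App. C. The bounds in (8) involve only the given norm, so no dimension factor is lost by comparing it with $\ell_2$.

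### 4.2 Excess Risk and Oracle Complexity

**Theorem 2 (One pass under approximate DP).** Suppose Assumptions 1 and 2 hold, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Set

$$
S=n+64(J+2)d\Lambda\Big(\frac J\varepsilon\Big)^q\log^{q-1}\frac1\delta,\qquad
\eta=\frac1L\Big(\frac\Theta S\Big)^{1/q},\qquad
\tau=64\Big(\frac{\eta LJ}\varepsilon\Big)^q\log^{q-1}\frac1\delta. \tag{9}
$$

Then Alg. 1 with the choice (5) makes $n$ queries, its transcript is $(\varepsilon,\delta)$-DP, and

$$
\mathbb E[F(x_n)-F^*]\le CL\Theta^{1/r}\left(\frac1{n^{1/r}}+\frac{d^{1-1/r}\log^{1/r}(1/\delta)}{n\varepsilon}\,\Lambda^{3-2/r}\right). \tag{10}
$$

For $r=2$, this is (1) with a factor $\Lambda^2$ in the second term. On the $\ell_1$ ball, for example, the excess risk is

$$
O\Big(L\sqrt{\tfrac{\log 2d}n}\Big)+\widetilde O\Big(\tfrac{L\sqrt d}{n\varepsilon}\Big).
$$

For $\ell_p$ with $p\ge2$, it is $O(Ln^{-1/p})+\widetilde O(Ld^{1-1/p}/(n\varepsilon))$. By (7), each earlier iterate $x_t$ satisfies (10) multiplied by $(n+1)/(t+1)$.

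## 5 Pure Differential Privacy

The second bound in (8) holds pointwise. The same algorithm is therefore purely private at a different temperature.

**Theorem 3 (One pass under pure DP).** Suppose Assumptions 1 and 2 hold and $\varepsilon>0$. Set $\eta=L^{-1}(\Theta/n)^{1/q}$ and $\tau=4\eta LDJ/\varepsilon$. Then Alg. 1 with the choice (5) makes $n$ queries, its transcript is $(\varepsilon,0)$-DP, and

$$
\mathbb E[F(x_n)-F^*]\le CL\left(\frac{\Theta^{1/r}}{n^{1/r}}+\frac{Dd\,\Lambda^3}{n\varepsilon}\right). \tag{11}
$$

The privacy term depends on the diameter and not on the regularizer. A standard packing argument (Hardt and Talwar, 2010; Bassily et al., 2014) shows that it is tight up to $\Lambda^3$, even for algorithms with unlimited queries.

**Proposition 3 (Tightness in every norm).** Let $\mathcal K$ be the unit ball of any norm and let $L=1$. For every $(\varepsilon,0)$-DP algorithm, some distribution satisfying Assumption 1 forces expected excess risk at least $\frac1{32}\min\{1,d/(8n\varepsilon)\}$.

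The proofs are in App. C.

## 6 From Exact Draws to an Implementable Update

Alg. 1 makes at most $4n$ draws, each from a log-concave density on $\mathbb R^d$ that can be evaluated without further queries. Suppose each draw is replaced by a sampler with total variation error at most $\zeta$. Coupling the two runs until they first disagree shows that the law of the transcript changes by at most $4n\zeta$ on every dataset. Thm. 2 then holds with $\delta$ increased by $4(1+e^\varepsilon)n\zeta$ and the risk increased by $4n\zeta LD$.

Pure DP requires a pointwise guarantee. If each sampled density is within a factor $e^{\pm\zeta}$ of the exact one, then $\varepsilon$ increases by at most $8n\zeta$.

For the $\ell_1$ ball, a refresh reduces to low-dimensional draws. The function $\varphi(v)=\log(\frac1d\sum_i\cosh v_i)$ satisfies (2) with $q=2$ and $\Theta=\log 2d$. The Gamma integral gives

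$$
e^{-\varphi_j(v)/\tau}\propto\int_{\mathbb R}\exp\Big(\frac{m_j}\tau\sigma-e^\sigma\sum_i\cosh\frac{v_i}{m_j}\Big)\,d\sigma,
$$

and the integrand is jointly log-concave in $(\sigma,v)$. Apply this to both factors of (4). The two scalars have a log-concave marginal density, which is evaluated through $d$ one-dimensional integrals. Given the scalars, the coordinates of $v$ are independent and log-concave.

## 7 Extension to Non-Convex Losses

We now replace Assumption 1 and take $\mathcal K$ to be the unit ball of the norm. It constrains the velocity $y_t$ rather than the position.

**Assumption 3 (Lipschitz losses).** The function $F:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$. A jointly measurable oracle satisfies $\|g(x;z)\|_*\le L$ everywhere and $\mathbb E_zg(x;z)=\nabla F(x)$ for almost every $x$.

Let $G_\alpha(x)$ be the infimum of the dual norm over convex combinations of gradients of $F$ taken within distance $\alpha$ of $x$. A point with $G_\alpha(x)\le\beta$ is $(\alpha,\beta)$-Goldstein stationary.

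**Theorem 4 (One-pass private stationarity).** Suppose Assumption 3 holds and the unit ball satisfies Assumption 2 with $r=2$. Let $\alpha>0$, $0<\beta\le L$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. There is an $(\varepsilon,\delta)$-DP algorithm that makes one query per sample and returns $\widehat x$ with $\mathbb EG_\alpha(\widehat x)\le\beta$, using

$$
n=\widetilde O\left(\Big(1+\frac\Delta{\alpha\beta}\Big)\Big(\frac{\Theta L^2}{\beta^2}+\frac{L\sqrt{\Theta d}}{\varepsilon\beta}\Big)\right)
$$

samples. Under pure DP, the same holds with $\sqrt{\Theta d}$ replaced by $d$.

The algorithm takes $\gamma_t=1$, uses exponentially distributed $a_t$, and restarts the registers in epochs. A large sum of gradients in an epoch leaves the registers far from equilibrium. By Prop. 2, this can happen only if $F$ decreases. App. D gives the details.

## 8 Conclusion

In any norm, one subgradient per sample suffices to match the regularized exponential mechanism up to logarithmic factors. The same dynamics handles pure privacy and non-convex losses. Two questions remain. We do not know whether one pass can avoid the logarithmic factors in the privacy terms. Also, our bounds count queries, and nearly linear arithmetic cost would require fast samplers for (4) in each geometry.

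## A Related Work and Detailed Comparison

**Query complexity.** Tab. 1 lists methods that attain (1) up to logarithms. Gopi et al. (2023b) and Gu et al. (2026) give faster value-query implementations of the exponential mechanism in non-Euclidean geometries.

*Table 1: Query complexity of private stochastic convex optimization under approximate DP.*

| Paper | Norm | Losses | Queries |
|---|---|---|---|
| Feldman et al. (2020) | $\ell_2$ | smooth | $O(n)$ |
| Bassily et al. (2021), extended version | $\ell_p$, $1<p\le2$ | smooth | $O(n)$ |
| Kulkarni et al. (2021) | $\ell_2$ | non-smooth | $\widetilde O(\min\{n^{5/4}d^{1/8}\sqrt\varepsilon,\ n^{3/2}\varepsilon/d^{1/8}\})$ |
| Carmon et al. (2023) | $\ell_2$ | non-smooth | $\widetilde O(n+\min\{(nd)^{2/3}/\varepsilon,\ n^{4/3}\varepsilon^{1/3}\})$ |
| Asi et al. (2021) | $\ell_p$, $1\le p\le2$ | non-smooth | $\widetilde O(\min\{n^{3/2},\ n^2\varepsilon/\sqrt d\})$ |
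| Gopi et al. (2023a) | any | non-smooth | polynomially many values |
| This work | any | non-smooth | $n$ |

For Euclidean non-convex losses with $L=\Delta=1$, Kornowski et al. (2024) use $\widetilde O(\sqrt d/(\alpha\beta^3)+d/(\varepsilon\alpha\beta^2))$ samples in one pass. Thm. 4 is smaller by a factor $\sqrt d$. Their multi-pass sample bound is incomparable with ours.

**Sources of the ingredients.**

- The plan of retaining an auxiliary variable and refreshing it conditionally also appears in Yuan et al. (2026). Chen et al. (2026) use the same reflection concurrently. We do not use the mixing theorems of either paper.
- The dyadic schedule is that of tree aggregation (Dwork et al., 2010; Chan et al., 2011).
- Resampling two momenta given their sum is, in the Gaussian case, the thermostat of Lowe (1999).
- Noise adapted to a norm appears in Hardt and Talwar (2010) and Bassily et al. (2021). Our privacy accounting follows Abadi et al. (2016).
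- Querying at running averages is due to Nesterov and Shikhman (2015) and Cutkosky (2019). Zhang et al. (2022) and Choquette-Choo et al. (2025) combine averaging or acceleration with tree aggregation. They need smoothness to control gradient differences.
- Sec. 7 adapts the conversion of Cutkosky et al. (2023) and the exponential step lengths of Zhang and Cutkosky (2024).

The new ingredients are the refresh (4), which is both private and invariant for all comparators, and the entropy analysis built on it.

**Comparison with the private-oracle lower bound.** Menart and Nikolov (2025, Thm. 1) consider Euclidean optimizers that receive only messages about batches of gradients, each message satisfying $\rho$-zero-concentrated DP. For $\rho=1$ and $d\gtrsim\alpha^{-2}$, they state that accuracy $\alpha$ requires $\Omega(\min\{\sqrt d/\alpha^2,\ d/\log(1/\alpha)\})$ gradient evaluations.

As we read their model, Alg. 1 fits it after re-querying old points. Given the transcript, the sum used by pair $j$ involves at most the last $2^j$ gradients, so recomputing all sums costs at most $2nJ$ queries. By (8), each message meets their privacy requirement when $\tau=4J\eta^2L^2$. Thm. 1 then gives $\widetilde O(\alpha^{-2}+\sqrt d/\alpha)$ evaluations, which is smaller than their bound at $d=\alpha^{-4}$.

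The following informal check is independent of our analysis. Their overview displays the hard family

$$
x\mapsto\max\Big\{\max_{k\le K}|\langle x,X_k\rangle-\alpha|,\ \|P_Vx\|_2\Big\},
$$

where $P_V$ projects onto a subspace orthogonal to the $X_k$. Take the $X_k$ orthonormal, $K\asymp\alpha^{-2}$, $d\ge\alpha^{-4}$, and $m$ a large multiple of $\sqrt d/\alpha$.

1. Query $m$ random points of norm $\alpha/4$. Each returns $-X_k$ for a uniformly random $k$. The noisy sum, multiplied by $-\alpha K/m$, is a point $x'$ at which the first $K$ terms are much smaller than $\alpha$.
2. If $x'$ is not yet accurate, query it $m$ times. The value times the gradient equals $P_Vx'$, which the noisy average estimates with error much smaller than $\alpha$. Subtract this estimate.

Two batches of size $O(\sqrt d/\alpha)$ thus appear to solve that family. We have not identified which step of their argument, or which feature of their model, accounts for the discrepancy. Our proofs do not depend on this discussion.

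## B Proofs for the Framework

We use three standard facts.

- Relative entropy is convex, and it does not increase under a Markov kernel that preserves the reference measure.
- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- The centroid $c_0$ of a convex body satisfies $H(v)-\langle c_0,v\rangle\ge w(v)/(d+1)$ for all $v$ (the Minkowski–Radon inequality).

We also use $2^{q-1}\le q$ for $q\in[1,2]$.

### B.1 Geometry

*Proof of Lemma 1.* The bounds $H-\Theta\le\varphi\le H$ follow from $0\le\psi\le\Theta$. Let $y$ attain the maximum defining $\varphi(\theta)$, so that $\theta$ is a subgradient of $\psi$ at $y$. For every $x\in\mathcal K$,

$$
\langle\theta+v,x\rangle-\psi(x)\le\varphi(\theta)+\langle v,y\rangle+\langle v,x-y\rangle-\tfrac1r\|x-y\|^r.
$$

By Young's inequality, the last two terms sum to at most $\|v\|_*^q/q$. Also $\varphi(\theta+v)\ge\varphi(\theta)+\langle v,y\rangle$. Hence $\varphi$ is differentiable, $\nabla\varphi(\theta)=y$, and (2) holds.

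Now assume (2). For $b>0$, convexity gives

$$
\varphi(\theta)+b\langle\nabla\varphi(\theta),v\rangle\le\varphi(\theta+bv)\le H(\theta)+bH(v).
$$

Letting $b\to\infty$ shows that $\langle\nabla\varphi(\theta),v\rangle\le H(v)$ for all $v$, so $\nabla\varphi(\theta)\in\mathcal K$. Finally, choose $v$ with $\|v\|_*=\Theta^{1/q}$ and $w(v)=D\|v\|_*$. Since $\varphi(0)\le0$,

$$
D\Theta^{1/q}\le\varphi(v)+\varphi(-v)+2\Theta\le\tfrac2q\Theta+2\Theta\le4\Theta.\qquad∎
$$

*The examples.* The following inequalities hold for both $\ell_p$ and Schatten-$p$ norms (Ball et al., 1994).

- For $1<p\le2$, the function $\|x\|_p^2/(2(p-1))$ is $1$-strongly convex in $\|\cdot\|_p$.
- For $p=1$, take $e^2$ times this function with exponent $p'=1+1/\log(3d)$, and use $\|x\|_{p'}\le\|x\|_1\le e\|x\|_{p'}$.
- For $p\ge2$, Clarkson's inequality reads $\|\frac{x+x'}2\|_p^p+\|\frac{x-x'}2\|_p^p\le\frac12(\|x\|_p^p+\|x'\|_p^p)$. Combined with the subgradient inequality at the midpoint, it shows that $\psi=2^{p-1}\|\cdot\|_p^p/p$ satisfies Lemma 1 with $r=p$.

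### B.2 The One-Step Entropy Inequality

*Proof of Proposition 2.* Condition on $(z_t,a_t)$, which is independent of the incoming state. The drift and the kick then form a deterministic map $\Phi:(x,\theta)\mapsto(x',\theta')$.

For fixed $\theta$, the drift is a homothety of ratio $\gamma_t$ in $x$. For fixed $x'$, the kick is a translation in $\theta_0$. By Fubini's theorem, $\Phi$ is a measurable bijection that multiplies Lebesgue measure by $\gamma_t^d$. No continuity of $g$ is needed.

The incoming and outgoing densities therefore satisfy $\varrho'\circ\Phi=\gamma_t^{-d}\varrho$. Hence

$$
\log\frac{\varrho'(x',\theta')}{\mu(x')\Pi_u(\theta')}-\log\frac{\varrho(x,\theta)}{\mu(x)\Pi_u(\theta)}
=d\log\frac1{\gamma_t}+\log\frac{\mu(x)}{\mu(x')}+\frac{E_u(\theta')-E_u(\theta)}\tau.
$$

By (3) and $m_0^{1-q}/q=2^{q-1}/q\le1$,

$$
E_u(\theta')-E_u(\theta)=\varphi_0(\theta_0-\eta g_t)-\varphi_0(\theta_0)+\eta\langle u,g_t\rangle
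\le-\eta\langle g_t,y_t-u\rangle+(\eta L)^q.
$$

The left side is bounded because $\varphi_0$ is Lipschitz. Taking expectations gives (6) for the conditional law before the refreshes.

Average over $(z_t,a_t)$ and use convexity of relative entropy to remove the conditioning. The refreshes leave $x$ fixed, so by Prop. 1 they preserve $\mu\otimes\Pi_u$. They cannot increase the relative entropy. ∎

### B.3 From Entropy to Risk

**Lemma 4 (Initial entropy).** Let $u$ be an interior point with $H-\langle u,\cdot\rangle\ge w/c$ for some $c\ge1$. Then

$$
\tau\operatorname{KL}(\nu^{\otimes(J+1)}\,\|\,\Pi_u)\le\Theta+\tau(J+1)d\log c.
$$

*Proof.* Since $-\langle u,v\rangle\le H(-v)$ and the masses sum to one, (3) gives

$$
\frac1c\sum_jw(\theta_j)-\Theta\le E_u(\theta)\le\sum_jw(\theta_j).
$$

Put $A=\int e^{-w/\tau}$. The lower bound and the homogeneity of $w$ give $\int e^{-E_u/\tau}\le e^{\Theta/\tau}(c^dA)^{J+1}$. With the upper bound, this shows that $\nu^{\otimes(J+1)}/\Pi_u\le e^{\Theta/\tau}c^{(J+1)d}$ everywhere. ∎

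*Proof of Theorem 1.* Let $x^*$ minimize $F$, and put $u=(1-\frac1n)x^*+\frac1nc_0$. This point is interior and satisfies $F(u)-F^*\le LD/n$. By the centroid inequality, Lemma 4 applies with $c=n(d+1)\le2nd$.

Let $\mu$ be uniform on $\mathcal K$. Then $\tau\mathsf{KL}_0\le\Theta+\tau(J+1)d\Lambda$. The term involving $\mu$ in (6) vanishes because all iterates lie in $\mathcal K$. Sum (6), using $\mathsf{KL}_t\ge0$ and $\sum_{k\le t}\log(1/\gamma_k)=\log(t+1)\le\Lambda$. This gives

$$
\eta\sum_{k=1}^t\mathbb E\langle g_k,y_k-u\rangle\le\Theta+t(\eta L)^q+(J+2)\tau d\Lambda. \tag{12}
$$

The sample $z_k$ is independent of $(x_{k-1},x_k,y_k)$. We may therefore replace $g_k$ by $\bar g_k=\mathbb E_zg(x_k;z)$, which is a subgradient of $F$ at $x_k$. By (5), $y_k=x_k+k(x_k-x_{k-1})$. Thus

$$
\begin{aligned}
\langle\bar g_k,y_k-u\rangle&\ge F(x_k)-F(u)+k\{F(x_k)-F(x_{k-1})\}\\
&=(k+1)\{F(x_k)-F(u)\}-k\{F(x_{k-1})-F(u)\}.
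\end{aligned}
$$

These terms telescope, so the sum in (12) is at least $(t+1)\mathbb E[F(x_t)-F(u)]-LD$. Finally, $(t+1)\{F(u)-F^*\}\le2LD$. ∎

## C Proofs of the Privacy Guarantees

### C.1 Tracking One Sample

*Proof of Lemma 2.* A dataset and a prefix of the transcript determine all current registers. Indeed, a kick is determined by $z_t$ and the public point $x_t$. A refresh sets its lower register to the published value and its upper register to the remainder of the sum.

The two replays have the same points $x_t$, and hence the same $g_t$ for $t\ne k$. They agree until kick $k$. That kick creates a difference $h$ in register $0$, with $\|h\|_*\le2\eta L$.

Place a token on register $0$ at that moment. Say that a refresh of pair $j$ *touches* the token if the token is on register $j-1$ or $j$, and in that case move the token to register $j$. By induction, the replays differ by $h$ in the token's register and agree in all others. So their sums $s$ differ by $h$ at refreshes that touch the token, and agree at the rest. The token's path depends only on $k$ and $n$.

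It remains to count. The token never moves down. Suppose pair $j$ first touches it at step $t$, which is a multiple of $2^{j-1}$.

- If $2^j$ divides $t$, then pair $j+1$ is refreshed immediately afterwards and removes the token from register $j$.
- Otherwise, the next refresh of pair $j$, if there is one, occurs at step $t+2^{j-1}$. This is a multiple of $2^j$, so the token leaves at that step.

Each pair therefore touches the token at most twice. ∎

### C.2 One Refresh

*Proof of Lemma 3.* Put $U_s(v)=\varphi_{j-1}(v)+\varphi_j(s-v)$, $Z(s)=\int e^{-U_s/\tau}$ and $h=s-s'$. Since $j\ge1$, we have $m_j^{1-q}/q\le J^{q-1}$.

Apply (3) at the point $s-v$, once with increment $\lambda h$ and once with increment $-h$. Add the first inequality to $\lambda$ times the second. The linear terms cancel, leaving

$$
U_{s+\lambda h}+\lambda U_{s'}\le(1+\lambda)U_s+R,\qquad R=(\lambda^q+\lambda)J^{q-1}\|h\|_*^q.
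$$

Consequently,

$$
\int Q_{j,s}^{1+\lambda}Q_{j,s'}^{-\lambda}\le e^{R/\tau}\,\frac{Z(s+\lambda h)Z(s')^\lambda}{Z(s)^{1+\lambda}}.
$$

The function $U_s(v)$ is jointly convex in $(s,v)$, so $Z$ is log-concave by Prékopa's theorem. Since $s=\frac1{1+\lambda}(s+\lambda h)+\frac\lambda{1+\lambda}s'$, the fraction is at most one. This proves the first bound.

For the second, $\nabla\varphi_j$ takes values in $\mathcal K$. Hence $U_s(v)-U_{s'}(v)\in[-H(-h),H(h)]$ for every $v$. It follows that $Z(s')\le e^{H(h)/\tau}Z(s)$, and so $Q_{j,s}/Q_{j,s'}\le e^{w(h)/\tau}\le e^{D\|h\|_*/\tau}$. ∎

### C.3 Proofs of the Main Theorems

Let $P,P'$ be the laws of the transcript on neighboring datasets. The initial state and the coefficients have the same law under both. By Lemma 2, $dP/dP'$ is a product of at most $2J$ factors $Q_{j,s}/Q_{j,s'}$ with $\|s-s'\|_*\le2\eta L$. In each factor, $s$ and $s'$ depend only on the preceding part of the transcript.

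*Proof of Theorem 2.* Take $\lambda=2\log(1/\delta)/\varepsilon\ge1$. Integrate out the published values from last to first, applying the first bound in (8) to each affected refresh. This gives

$$
\log\mathbb E_P\Big(\frac{dP}{dP'}\Big)^\lambda
\le2J\cdot\frac{2\lambda^qJ^{q-1}(2\eta L)^q}\tau
\le\frac{64}\tau\Big(\frac{\eta LJ\log(1/\delta)}\varepsilon\Big)^q=\log\frac1\delta.
$$

By Markov's inequality, $P(dP/dP'>e^\varepsilon)\le e^{-\lambda\varepsilon}/\delta=\delta$. This implies $(\varepsilon,\delta)$-DP. The argument holds for any $\eta$, as long as $\tau$ is related to $\eta$ as in (9).

For the risk, (9) gives $n(\eta L)^q+(J+2)\tau d\Lambda=S(\eta L)^q=\Theta$. By Thm. 1,

$$
(n+1)\,\mathbb E[F(x_n)-F^*]\le3LD+2L\Theta^{1/r}S^{1/q}.
$$

Since $J+2\le C\Lambda$ and $1/q\le1$,

$$
S^{1/q}\le n^{1/q}+Cd^{1/q}\Lambda^{1+2/q}\varepsilon^{-1}\log^{1/r}(1/\delta).
$$

Using $D\le4\Theta^{1/r}$ and $1/q=1-1/r$ gives (10). ∎

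*Proof of Theorem 3.* The second bound in (8) gives $\log(dP/dP')\le2J\cdot2\eta LD/\tau=\varepsilon$. By Thm. 1,

$$
(n+1)\,\mathbb E[F(x_n)-F^*]\le3LD+2L\Theta^{1/r}n^{1/q}+\frac{4J(J+2)\Lambda LDd}\varepsilon,
$$

which implies (11). ∎

*Proof of Proposition 3.* A maximal $1/4$-separated subset $\{c_i\}$ of the unit ball has at least $4^d$ points, by comparing volumes. The open balls $B_i$ of radius $1/8$ around these points are disjoint.

Put $b=\min\{1,d/(8n\varepsilon)\}$. Under distribution $i$, let the loss be $\|x-c_i\|$ with probability $b$ and zero otherwise. Suppose the expected excess risk is at most $b/32$ for every $i$.

By Markov's inequality, the output lies in $B_i$ with probability at least $3/4$. Likewise, at most $4bn$ losses are nonzero with probability at least $3/4$. So some dataset with at most $4bn$ nonzero losses produces an output in $B_i$ with probability at least $1/2$.

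By group privacy, the all-zero dataset produces an output in $B_i$ with probability at least $\frac12e^{-4bn\varepsilon}\ge\frac12e^{-d/2}$. Summing over $i$ gives total probability at least $\frac12(4e^{-1/2})^d>1$, a contradiction. ∎

## D Proof for Non-Convex Losses

*Proof of Theorem 4.*

*The algorithm.* Split $n=MW$ samples into $M$ epochs of length $W$. Run Alg. 1 in each epoch with fresh registers and $J=\lfloor\log_2W\rfloor+1$, and carry the position from one epoch to the next.

Put $a=\alpha/(2W)$. Use $\gamma_t=1$ and $a_t=a\xi_t$, where the $\xi_t$ are independent standard exponential variables. Write $\mu_b\propto e^{-\|x\|/b}$ and draw $x_0\sim\mu_{a/d}$, so that $\mathbb E\|x_0\|=a$. Return the starting position $\widehat x$ of a uniformly random epoch.

Given the transcript, a sample affects only the refreshes of its own epoch. The privacy proofs in App. C.3 therefore apply, with the same relations between $\tau$ and $\eta$.

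*Step 1: change in the objective.* The state has a density at every step. By Rademacher's and Fubini's theorems, almost surely $F$ is differentiable at almost every point of the ray $\xi\mapsto x_{t-1}+a\xi y_t$. Integration by parts against $e^{-\xi}$ gives

$$
\mathbb E[F(x_t)-F(x_{t-1})]=a\,\mathbb E\langle\nabla F(x_t),y_t\rangle=a\,\mathbb E\langle g_t,y_t\rangle.
$$

Since $\mathbb EF(x_0)-\inf F\le\Delta+La$,

$$
-\sum_{t=1}^n\mathbb E\langle g_t,y_t\rangle\le\Delta/a+L. \tag{13}
$$

*Step 2: entropy over one epoch.* Take $u=0$ and $\mu=\mu_{na/d}$. Let $k_i$ be the relative entropy, with respect to $\mu$, of the position after epoch $i$. Then $k_0\le d\log n$. Since $\|y_t\|\le1$, we also have $\mathbb E\log(\mu(x_{t-1})/\mu(x_t))\le d/n$.

Here $H=\|\cdot\|_*$ and $w=2H$. Put $B=\Theta+\tau(J+1)d\log2$. By Lemma 4 with $c=2$, fresh registers have relative entropy at most $B/\tau$ with respect to $\Pi_0$. Moreover, $\sum_j\|\theta_j\|_*-\Theta\le E_0\le\sum_j\|\theta_j\|_*$, so homogeneity gives

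$$
\mathbb E_{\Pi_0}\exp\Big(\frac1{2\tau}\sum_j\|\theta_j\|_*\Big)\le e^{B/\tau}.
$$

By the variational formula for relative entropy, every law of the registers satisfies

$$
\tau\operatorname{KL}(\operatorname{Law}(\theta)\,\|\,\Pi_0)\ge\tfrac12\mathbb E\Big\|\sum_j\theta_j\Big\|_*-B.
$$

Let $T_i$ be the set of steps in epoch $i$. At the end of the epoch, $\sum_j\theta_j$ equals its initial value minus $\eta\sum_{t\in T_i}g_t$. The initial value has expected dual norm at most $(J+1)\tau d/2$.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Summing (6) over the epoch therefore gives

$$
\tau k_i+\frac\eta2\,\mathbb E\Big\|\sum_{t\in T_i}g_t\Big\|_*
\le\tau k_{i-1}+2B+\frac{(J+1)\tau d}4+\frac{\tau d}M+W(\eta L)^2-\eta\sum_{t\in T_i}\mathbb E\langle g_t,y_t\rangle.
$$

Average over $i$. Use (13), $k_M\ge0$ and $(1+\log n)/M\le1+\log W\le J+1$ to obtain

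$$
\frac\eta{2M}\sum_i\mathbb E\Big\|\sum_{t\in T_i}g_t\Big\|_*
\le2\Theta+3(J+1)\tau d+W(\eta L)^2+\frac{\eta(\Delta/a+L)}M. \tag{14}
$$

*Step 3: stationarity.* The sum $N_i=\sum_{t\in T_i}(g_t-\nabla F(x_t))$ has martingale increments of dual norm at most $2L$. Applying (2) to each increment gives

$$
\eta\,\mathbb E\|N_i\|_*\le\Theta+\mathbb E\varphi(\eta N_i)\le\Theta+2W(\eta L)^2.
$$

All queries of epoch $i$ lie within distance $\alpha$ of its starting position unless $\sum_{t\in T_i}\xi_t>2W$. By Chebyshev's inequality, that event has probability at most $1/W$. On it we use $G_\alpha\le L$. Combining these facts with (14),

$$
\mathbb EG_\alpha(\widehat x)\le\frac{5\Theta+4W(\eta L)^2+6(J+1)\tau d}{\eta W}+\frac{4\Delta}{\alpha M}+\frac{3L}W. \tag{15}
$$

*Step 4: parameters.* Take $M=1+\lceil8\Delta/(\alpha\beta)\rceil$, so that the middle term of (15) is at most $\beta/2$. Lemma 1 gives $\Theta\ge1/4$, so the last term is absorbed in the bounds below.

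For approximate DP, set $\tau=64(\eta LJ/\varepsilon)^2\log(1/\delta)$ and $(\eta L)^2=\Theta/\{W+J^3d\log(1/\delta)/\varepsilon^2\}$. The first and last terms of (15) total at most

$$
CL\sqrt\Theta\left(\frac1{\sqrt W}+\frac{J^{3/2}\sqrt{d\log(1/\delta)}}{\varepsilon W}\right).
$$

For pure DP, set $\tau=8\eta LJ/\varepsilon$ and $(\eta L)^2=\Theta/W$. The same terms total at most $CL\{\sqrt{\Theta/W}+J^2d/(\varepsilon W)\}$.

In either case, choosing the smallest $W$ that makes this quantity at most $\beta/2$ gives the stated bound on $n=MW$. ∎
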